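# Uncertainty-Weighted Reinforcement Learning without the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard assumption in reinforcement learning (RL) with general function approximation is that the function class contains the Bellman backup of every bounded function. Existing guarantees for general classes under this assumption depend on a covering number and on an eluder-type dimension. The latter is exponentially large even for two-layer networks. We show that it is unnecessary when the action set is finite, and we determine the optimal regret without it. Our algorithm, `MUTE`, applies *uncertainty weights* to Bellman residuals at every scale of disagreement. Its analysis rests on a trace inequality showing that a small covering number forces the MDP to be approximately coverable. Suppose that there are $A$ actions, $H$ stages and $K$ episodes, that returns lie in $[0,1]$, and that the log-covering number at radius $\rho$ is at most $d\rho^{-p}\log_2(2/\rho)$ for some $p\ge0$. Then the minimax regret is

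$$\tilde\Theta\Big(\min\Big\{K,\ \big(Ad^2H^{\max\{2,\,p+1\}}\big)^{\frac1{p+2}}K^{\frac{p+1}{p+2}}\Big\}\Big),$$

where the lower bound requires $d$ and $H$ to be at least logarithmic in each other and $d$ at least logarithmic in $A$.

## 1 Introduction

An RL agent with a large state space must generalize from the data it has and decide where to collect more. The theory of general function approximation assigns a complexity measure to each task. A covering number controls generalization, and the eluder dimension (Russo and Van Roy, 2013) controls exploration.

Wang et al. (2020) established such a guarantee under *closedness*, which requires the class $\mathcal F$ to contain the backup of every bounded function. Later work sharpened it (Kong et al., 2021; Agarwal et al., 2023; Zhao et al., 2023). Zhang et al. (2024) used this framework for reward-free exploration. Their algorithm `GFA-RFE` treats uncertainty as an intrinsic reward, which closedness allows it to back up. It also weights each sample by a combination of its variance and its uncertainty.

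These bounds are vacuous for many classes that are easy to learn by regression. For example, two-layer ReLU networks have eluder dimension exponential in the input dimension (Dong et al., 2021; Li et al., 2022). One can replace the eluder dimension with a condition on the dynamics, such as low rank or coverability, but this is again an additional assumption. We therefore ask:

> *Under closedness, does the covering number alone control regret, and at what rate?*

For finite action sets it does, and we identify the rate up to logarithmic factors. Our contributions are as follows.

- We prove that the covering number bounds the mass of a measure that approximately dominates the state distributions of all policies (Theorem 5.1).
- We propose `MUTE` (Multiscale Uncertainty-weighted TEsting). It adapts the weights of Zhang et al. (2024) so that they depend on the disagreement between two functions, rather than on a supremum over the class. Its regret bound depends on $\mathcal F$ only through covering numbers (Theorem 5.2).
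- For parametric and polynomial entropy, we prove a lower bound that matches in $A$, $d$, $H$ and $K$ simultaneously (Theorem 5.4). The dependence on the horizon changes at $p=1$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms without a base are natural. The notation $O(\cdot)$ hides absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide polylogarithmic factors. All sets and functions are measurable.

## 2 Related Work

**Table 1.** Regret for returns in $[0,1]$, omitting logarithmic factors. In the first four rows, $d$ stands for the log-covering number at a polynomially small radius. The third and fourth rows need only Bellman completeness, which is weaker than closedness.

| Work | Further requirement | Regret |
|---|---|---|
| Wang et al. (2020); Kong et al. (2021) | eluder dimension | $\mathrm{poly}(\dim,d,H)\sqrt K$ |
| Agarwal et al. (2023); Zhao et al. (2023) | generalized eluder dimension | $\sqrt{\dim\cdot dHK}$ + lower order |
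| Jin et al. (2021) | Bellman eluder dimension | $H\sqrt{\dim\cdot dK}$ |
| Xie et al. (2023) | coverability $C$ | $H\sqrt{CdK}$ |
| **`MUTE`**, $p=0$ | $A$ actions | $dH\sqrt{AK}$ |
| **`MUTE`**, $p\ge0$ | $A$ actions | $(Ad^2H^{\max\{2,p+1\}})^{\frac1{p+2}}K^{\frac{p+1}{p+2}}$ |
| **Lower bound** (Theorem 5.4) | $A$ actions | the same |

**Reinforcement learning with general function approximation.** The closest analysis is that of Xie et al. (2023). They show that the globally optimistic algorithm GOLF (Jin et al., 2021) succeeds in coverable MDPs. We use global optimism and their potential argument, but we derive the required coverage from the function class.

Low-rank MDPs are known to be coverable (see Amortila et al., 2024b). Near-optimal PAC bounds for them, including lower bounds in the size of the representation class, appear in arXiv:2612.28975. Our setting allows infinite rank. Other work treats particular smoothness classes (Maran et al., 2024; Hu and Simchi-Levi, 2026) or $\epsilon$-greedy exploration with neural networks (Liu et al., 2022).

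**Weighted regression.** Weights combining variance and uncertainty were developed by Zhou and Gu (2022), Agarwal et al. (2023) and Zhao et al. (2023). Our starting point is their form in Zhang et al. (2024). Comparing two functions only where they disagree follows Amortila et al. (2024a), and our logarithmic statistic is a betting martingale (Waudby-Smith and Ramdas, 2024). Jia et al. (2024) showed that exploiting low variance in contextual bandits can require a small eluder dimension. Our lower bound exhibits a related effect on the horizon.

**Entropy and eigenvalues.** Carl and Triebel (1980) bounded the eigenvalues of an operator by its entropy numbers. We apply their volume argument to a matrix whose trace is a coverability coefficient.

## 3 Problem Setup

### 3.1 Time-Inhomogeneous Episodic MDPs

An MDP has state spaces $\mathcal S_1,\dots,\mathcal S_H$, one terminal state forming $\mathcal S_{H+1}$, and an action set $\mathcal A$ of size $A$. The transitions $\mathbb P_h$ and deterministic rewards $r_h\ge0$ are unknown. The rewards along any trajectory, started at any stage, sum to at most one.

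For $z=(s,a)$ and a function $V$ on $\mathcal S_{h+1}$, let

$$\mathbb P_hV(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}V(s'),\qquad \mathcal T_hV=r_h+\mathbb P_hV,\qquad \mathbb V_hV=\mathbb P_hV^2-(\mathbb P_hV)^2 .$$

The value functions $V_h^\pi,V_h^*,Q_h^*$ are defined as usual and lie in $[0,1]$. We write $\mathbb E^\pi$ and $\Pr^\pi$ for expectation and probability over a fresh trajectory $z_1,\dots,z_H$ of $\pi$.

Every episode starts at a fixed state $s_1$. In episode $k$ the learner runs a policy $\pi^k$ and observes the pairs $z_h^k$ and rewards $r_h^k$. Its regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

An i.i.d. initial state is covered by prepending one stage, whose backups are constants.

### 3.2 General Function Approximation

The learner knows classes $\mathcal F_h$ of functions $\mathcal S_h\times\mathcal A\to[0,2]$.

**Assumption 3.1** (Closedness; Wang et al., 2020). For every $h\in[H]$ and every $V:\mathcal S_{h+1}\to[0,1]$, we have $\mathcal T_hV\in\mathcal F_h$.

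**Definition 3.2** (Entropy). Let $N(\rho)$ be the least number such that each $\mathcal F_h$ is covered by $N(\rho)$ sup-norm balls of radius $\rho$. The centers may be any $[0,2]$-valued functions. Put $\mathsf E(\rho)=\max\{1,\log_2N(\rho)\}$. For $d\ge1$ and $p\ge0$, we say that $\mathcal F$ has *entropy $(d,p)$* if

$$\mathsf E(\rho)\le d\rho^{-p}\log_2(2/\rho)\qquad\text{for all }\rho\in(0,1].$$

Parametric classes have $p=0$. Our general bound uses the following quantity.

**Definition 3.3** (Two-scale entropy). For $\epsilon\in(0,1]$, let

$$\Gamma(\epsilon)=\sup\Big\{u\,\mathsf E(u)\cdot\min\{1,\eta/\epsilon\}\,\mathsf E(\eta)\ :\ u,\eta\in(0,1],\ u\eta\ge\epsilon/H\Big\}.$$

The first factor pays for finding regions that have probability $u$. The second pays for detecting Bellman errors of size $\eta$ in those regions.

## 4 Algorithm

`MUTE` maintains the candidates that pass a family of weighted tests and follows the most optimistic one.

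A *candidate* is a tuple $f=(f_1,\dots,f_H)$ with $f_h\in\mathcal F_h$ and $0\le f_h\le1$. By Assumption 3.1, $Q^*$ is a candidate. Set $f_{H+1}=0$ and $V_h^f(s)=\max_af_h(s,a)$. The observed residual of $f$ at stage $h$ of episode $i$ is

$$\xi^f_{i,h}=f_h(z_h^i)-r_h^i-V^f_{h+1}(s^i_{h+1})\in[-2,1].$$

### 4.1 Weighting: Uncertainty at a Single Scale

**From class uncertainty to pairwise disagreement.** `GFA-RFE` divides each squared residual by a quantity $\bar\sigma^2$. Up to a floor, this is the larger of a variance bound and a multiple of the uncertainty $D_{\mathcal F}$. Since $D_{\mathcal F}$ is a supremum over all pairs of functions, its sum is controlled by an eluder dimension. We replace it with the disagreement $\eta$ of the pair being compared.

Fix $\epsilon\in(0,1/4]$ and define the scales

$$\Lambda=\{2^{-j}:j\ge1,\ 2^{-j}\ge256\epsilon/H\}.$$

For $\eta\in\Lambda$, let $\mathcal C_{h,\eta}$ be a smallest $(\eta/16)$-cover of $\mathcal F_h$, and let $\mathcal C_{H+1,\eta}=\{0\}$. Each $g=(g_0,g_1,g_2,g_3)\in\mathcal C_{h,\eta}^4$ defines

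$$\sigma_g^2=g_2-g_0-(g_1-g_0)^2,\qquad \bar\sigma_g^2=\max\{\sigma_g^2,\eta\},$$

$$w_g=\frac{\eta}{72\,\bar\sigma_g^2}\,\mathbf 1\Big\{\tfrac78\eta\le g_3-g_1\le\tfrac{17}8\eta\Big\}\in\Big[0,\frac1{72}\Big].$$

For $V=V^f_{h+1}$, the four functions serve as guesses for $r_h$, $\mathcal T_hV$, $\mathcal T_hV^2$ and $f_h$. The quantity $\sigma_g^2$ is then a guess for $\mathbb V_hV$.

### 4.2 Exploration: Optimism Subject to Weighted Tests

**Weighted tests.** For a target $y$,

$$\frac{(f_h-y)^2-(g_1-y)^2}{\bar\sigma^2}=2\,\frac{f_h-g_1}{\bar\sigma^2}(f_h-y)-\frac{(f_h-g_1)^2}{\bar\sigma^2}.$$

Thus weighted regression prefers $g_1$ to $f_h$ when the residuals of $f_h$ correlate with $(f_h-g_1)/\bar\sigma^2$. The function $w_g$ approximates a multiple of this direction at one scale. We measure the correlation by $\sum_i\log(1+w_g\xi^f_{i,h})$. With high probability this statistic stays small for $Q^*$, even when the variance guess is wrong.

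**Algorithm 1** `MUTE`

**Input:** $K$, $\epsilon$, $\delta$. Set $\iota=\log\frac{4HK}{\epsilon\delta}$ and $\beta_\eta=5\mathsf E(\eta/16)+2\iota$.

For $k=1,\dots,K$:

1. Let $\mathcal G_k$ be the set of candidates $f$ satisfying
$$\sum_{i<k}\log\big(1+w_g(z_h^i)\,\xi^f_{i,h}\big)\le\beta_\eta\qquad\text{for all }h\in[H],\ \eta\in\Lambda,\ g\in\mathcal C_{h,\eta}^4 .$$
2. Choose $f^k\in\mathcal G_k$ maximizing $V_1^f(s_1)$ to within $\epsilon$. If $\mathcal G_k$ is empty, choose any candidate.
3. Run a deterministic greedy policy $\pi^k$ of $f^k$.

**Remark 4.1.** Errors of size $\eta$ are tested using a cover of radius $\eta/16$. Large errors are therefore detected without paying for a fine cover, which matters when $p>0$.

## 5 Theoretical Results

We begin with the structural result that replaces the eluder dimension.

**Theorem 5.1** (Entropy implies coverage). Let Assumption 3.1 hold. For $\gamma\in(0,1]$, suppose that

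$$\kappa(\gamma):=2\int_{\gamma/2}^1\mathsf E(u/8)\,du<\infty .$$

Then for each $h\in[H]$ there is a measure $\mu_h$ on $\mathcal S_h$, of total mass at most $\kappa(\gamma)$, such that

$$\Pr\nolimits^\pi(s_h\in B)\le\mu_h(B)+\gamma\qquad\text{for all policies }\pi\text{ and all }B\subseteq\mathcal S_h.$$

The algorithm does not need to know $\mu_h$.

**Theorem 5.2** (Regret). Let Assumption 3.1 hold, let $\delta\in(0,1)$, and let $\epsilon\in(0,1/4]$ satisfy $\Gamma(\epsilon)<\infty$. With probability at least $1-\delta$, `MUTE` satisfies

$$\mathrm{Regret}(K)=O\Big(\iota\,\epsilon K+\iota^4\,\frac{AH^2\,\Gamma(\epsilon)}{\epsilon}\Big).$$

For classes with entropy $(d,p)$, define

$$\Psi=Ad^2H^{\max\{2,p+1\}},\qquad R^*=\min\big\{K,\ \Psi^{\frac1{p+2}}K^{\frac{p+1}{p+2}}\big\}.$$

**Corollary 5.3.** Let Assumption 3.1 hold and let $\mathcal F$ have entropy $(d,p)$. With $\epsilon=\min\{1/4,(\Psi/K)^{1/(p+2)}\}$, `MUTE` has regret $\tilde O(R^*)$ with probability at least $1-\delta$.

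The next theorem shows that this is optimal for every $K$.

**Theorem 5.4** (Lower bound). Let $p\ge0$, $K,d\ge1$ and $A\ge2$, with $d\ge16\log_2(dAH)$ and $H\ge2\log_2d$. There are a class $\mathcal F$ with entropy $(d,p)$ and a finite family of MDPs satisfying Assumption 3.1, with a common known reward, such that every algorithm has

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{R^*}{2^{13}\log_2d}$$

on some member of the family.

**Remark 5.5** (Comparison with eluder bounds). For parametric classes the minimax regret is $\tilde\Theta(dH\sqrt{AK})$. Compared with Agarwal et al. (2023) and Zhao et al. (2023), the eluder dimension is replaced by $AdH$. Their leading term is better when that dimension is below $AdH$, while our bound holds however large it is. For every $p$, the exponent of $K$ equals that of contextual bandits with the same entropy (see Foster and Rakhlin, 2020).

**Remark 5.6** (Role of the weights). For $p=0$, the main new ingredient of the upper bound is Theorem 5.1. For $p>0$, the weights supply the factor $\min\{1,\eta/\epsilon\}$ in $\Gamma$. Without this factor, the same calculation gives $H^{p+2}$ in $\Psi$ instead of the optimal $H^{\max\{2,p+1\}}$.

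**Remark 5.7** (Networks of unlimited width). Let state-action features lie in the unit ball of $\mathbb R^n$. Let $\mathcal F_h$ consist of $[0,2]$-valued two-layer ReLU networks with inner weights in the unit ball and outer weights of $\ell_1$-norm $O(1)$. By symmetrization and contraction, sampling $O(\rho^{-2})$ neurons approximates any such network uniformly to within $\rho/2$. Rounding these neurons shows that the entropy is $(O(n),2)$. Under closedness the regret is therefore $\tilde O((An^2H^3)^{1/4}K^{3/4})$, although the eluder dimension can be exponential in $n$.

**Remark 5.8** (Misspecification). Suppose every backup is only within a known sup-norm distance $\omega$ of $\mathcal F_h$. Apply Theorem 5.2 to the $\omega$-neighborhood of $\mathcal F_h$, with $\epsilon\ge2H\omega$. Only radii $\rho\ge\epsilon/H\ge2\omega$ enter $\Gamma(\epsilon)$, and there the neighborhood has covering number at most $N(\rho/2)$. For fixed $p$, Corollary 5.3 thus holds with an additional term $\tilde O(H\omega K)$, which carries no factor of $d$ or $A$.

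## 6 Conclusion

With finitely many actions, closedness makes the covering number sufficient for exploration as well as generalization. Uncertainty weights at multiple scales then attain the minimax regret over classes with entropy $(d,p)$, up to logarithmic factors. The result is statistical: `MUTE` uses global optimization and explicit covers, and we do not claim computational efficiency. Optimality is in the worst case over classes, so individual classes may admit smaller regret.

## References

- Agarwal, Jin and Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.
- Amortila, Cao and Krishnamurthy (2024a). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.
- Amortila, Foster and Krishnamurthy (2024b). Scalable online exploration via coverability. *ICML*.
- Azar, Osband and Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
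- Carl and Triebel (1980). Inequalities between eigenvalues, entropy numbers, and related quantities of compact operators in Banach spaces. *Math. Ann.*
- Dong, Yang and Ma (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.
- Foster and Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hu and Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Jia, Qian, Rakhlin and Wei (2024). How does variance shape the regret in contextual bandits? *NeurIPS*.
- Jin, Liu and Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- Kong, Salakhutdinov, Wang and Yang (2021). Online sub-sampling for reinforcement learning with general function approximation. Preprint.
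- Li, Kamath, Foster and Srebro (2022). Understanding the eluder dimension. *NeurIPS*.
- Liu, Viano and Cevher (2022). Understanding deep neural function approximation in reinforcement learning via $\epsilon$-greedy exploration. *NeurIPS*.
- Maran, Metelli, Papini and Restelli (2024). Local linearity: The key for no-regret reinforcement learning in continuous MDPs. arXiv:2410.24071.
- *Near-optimal PAC learning for low-rank MDPs* (2026). arXiv:2612.28975.
- Russo and Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Wang, Salakhutdinov and Yang (2020). Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*.
- Waudby-Smith and Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
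- Zhang, Zhang, Zhou and Gu (2024). Uncertainty-aware reward-free exploration with general function approximation. *ICML*.
- Zhao, He and Gu (2023). A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. Preprint.
- Zhou and Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

## A Proof of Theorems in Section 5

### A.1 Additional Definitions and High Probability Events

For a candidate $f$, define its Bellman error and variance by

$$e_h^f=f_h-\mathcal T_hV^f_{h+1}\le1,\qquad v_h^f=\mathbb V_hV^f_{h+1}\le1 .$$

Inside $\mathbb E^\pi$, both are evaluated at $z_h$. We will use the bounds $|\Lambda|\le\log_2(H/\epsilon)\le2\iota$ and $\beta_\eta\le7\iota\,\mathsf E(\eta/16)$.

**Lemma A.1.** With probability at least $1-\delta$, the following hold for all $k\in[K]$.

(a) $Q^*\in\mathcal G_k$.

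(b) For all $f\in\mathcal G_k$, $h\in[H]$ and $\eta\in\Lambda$,

$$\sum_{i<k}\mathbb E^{\pi^i}\Big[\frac{\eta^2}{v_h^f+\eta}\,\mathbf 1\{\eta<e_h^f\le2\eta\}\Big]\le576\beta_\eta .$$

### A.2 Proof of the Upper Bounds

For finite measures $\nu_1,\dots,\nu_m$, let $\bigvee_j\nu_j$ be the measure whose density is the pointwise maximum of their densities.

**Lemma A.2** (Trace inequality). For any $z_1,\dots,z_m\in\mathcal S_h\times\mathcal A$, the total mass of $\bigvee_j\mathbb P_h(\cdot|z_j)$ is at most

$$\int_0^1\min\{m,\mathsf E(u/8)\}\,du .$$

*Proof of Theorem 5.1.* For $h=1$, take the point mass at $s_1$. This is allowed because $\kappa(\gamma)\ge1$.

For stage $h+1$, start with $\mu=0$. Whenever some $z$ and $B$ satisfy $\mathbb P_h(B|z)>\mu(B)+\gamma$, replace $\mu$ by $\mu\vee\mathbb P_h(\cdot|z)$. Each replacement adds more than $\gamma$ to the total mass $|\mu|$. After $m$ replacements, Lemma A.2 gives

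$$m\gamma\le|\mu|\le\frac{m\gamma}2+\frac{\kappa(\gamma)}2\le\frac{|\mu|}2+\frac{\kappa(\gamma)}2 .$$

Hence $m\gamma\le|\mu|\le\kappa(\gamma)$, and the process terminates. At termination, $\mathbb P_h(B|z)\le\mu(B)+\gamma$ for all $z$ and $B$. Averaging over $z_h$ under $\pi$ proves the claim. ∎

The regret bound needs two more lemmas. The first adapts the potential argument of Xie et al. (2023). The second is a law of total variance, as in Azar et al. (2017).

**Lemma A.3.** Fix $h$, deterministic policies $\pi^1,\dots,\pi^K$, and sets $B_k\subseteq\mathcal S_h\times\mathcal A$. Suppose that $b\ge1$ and $\sum_{i<k}\Pr^{\pi^i}(z_h\in B_k)\le b$ for all $k$. Then, for every $\gamma\in(0,1]$,

$$\sum_{k=1}^K\Pr\nolimits^{\pi^k}(z_h\in B_k)\le2\gamma K+\frac{\iota A\,\kappa(\gamma)\,b}{\gamma}.$$

**Lemma A.4.** If $\pi$ is greedy for a candidate $f$, then

$$\sum_h\mathbb E^\pi v_h^f\le2+2\sum_h\mathbb E^\pi(e_h^f)_+ .$$

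*Proof of Theorem 5.2.* Work on the event of Lemma A.1. Write $e_h^k,v_h^k$ for the error and variance of $f^k$, and set

$$R=\sum_{k,h}\mathbb E^{\pi^k}(e_h^k)_+ .$$

Part (a) gives $V_1^*(s_1)\le V_1^{f^k}(s_1)+\epsilon$. Telescoping gives $V_1^{f^k}(s_1)-V_1^{\pi^k}(s_1)=\sum_h\mathbb E^{\pi^k}e_h^k$. Therefore $\mathrm{Regret}(K)\le\epsilon K+R$.

Define

$$B^\eta_{k,h}=\{z:\ \eta<e_h^k(z)\le2\eta,\ \ \epsilon\, v_h^k(z)<e_h^k(z)\}.$$

Every number in $(512\epsilon/H,1]$ lies in $(\eta,2\eta]$ for some $\eta\in\Lambda$. Thus, pointwise,

$$(e_h^k)_+\le\frac{512\epsilon}H+\epsilon\, v_h^k+\sum_{\eta\in\Lambda}2\eta\,\mathbf 1_{B^\eta_{k,h}} .\tag{1}$$

Fix $h$ and $\eta$, and put $\theta_\eta=\min\{1,\eta/\epsilon\}\ge\eta$. On $B^\eta_{k,h}$ we have $v_h^k\le\min\{1,2\eta/\epsilon\}$, so $v_h^k+\eta\le3\theta_\eta$. By part (b),

$$\sum_{i<k}\Pr\nolimits^{\pi^i}(z_h\in B^\eta_{k,h})\le b:=\frac{1728\,\theta_\eta\beta_\eta}{\eta^2},$$

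and $b\ge1$. Lemma A.3 with $\gamma=256\epsilon/(H\eta)\le1$ gives

$$2\eta\sum_k\Pr\nolimits^{\pi^k}(z_h\in B^\eta_{k,h})\le\frac{1024\epsilon K}{H}+\frac{14\,\iota AH}{\epsilon}\,\kappa(\gamma)\theta_\eta\beta_\eta .\tag{2}$$

A change of variables shows that

$$\kappa(\gamma)=16\int_{\gamma/16}^{1/8}u\mathsf E(u)\,\frac{du}u\le16\,\iota\sup_{\gamma/16\le u\le1}u\mathsf E(u).$$

Also $\theta_\eta\beta_\eta\le112\,\iota\,\theta_{\eta/16}\mathsf E(\eta/16)$. Since $(\gamma/16)(\eta/16)=\epsilon/H$, Definition 3.3 yields $\kappa(\gamma)\theta_\eta\beta_\eta=O(\iota^2\Gamma(\epsilon))$.

Take expectations in (1) and sum over $k$ and $h$. By (2) and Lemma A.4,

$$R\le512\epsilon K+\epsilon(2K+2R)+O\Big(\iota\epsilon K+\iota^4\frac{AH^2\Gamma(\epsilon)}\epsilon\Big).$$

Since $2\epsilon\le1/2$ and $R\le HK$ is finite, the term $2\epsilon R$ can be absorbed on the left. ∎

*Proof of Corollary 5.3.* If $(\Psi/K)^{1/(p+2)}>1/4$, the trivial bound $K$ suffices. Otherwise, take $u,\eta$ as in Definition 3.3. Both are at least $\epsilon/H$.

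- If $p\le1$, then $u^{1-p}\le1$ and $\theta_\eta\le(\eta/\epsilon)^p$. Hence $u^{1-p}\theta_\eta\eta^{-p}\le\epsilon^{-p}$.
- If $p>1$, then $u^{1-p}\theta_\eta\eta^{-p}\le(u\eta)^{1-p}/\epsilon\le H^{p-1}\epsilon^{-p}$.

In both cases $AH^2\Gamma(\epsilon)\le\Psi\epsilon^{-p}\log_2^2(2H/\epsilon)$. Our choice of $\epsilon$ satisfies $\epsilon K=\Psi\epsilon^{-p-1}=R^*$. It also satisfies $\epsilon\ge K^{-1/2}$, so $\iota$ is logarithmic in $HK/\delta$. Theorem 5.2 completes the proof. ∎

### A.3 Proof of the Lower Bound

The construction hides an independent prediction problem in each of $J$ rounds. A near-optimal policy must solve a constant fraction of these problems, but an episode reveals a label for at most one.

**Parameters.** Let

$$\ell=\lfloor\log_2(d/2)\rfloor,\qquad m=2^\ell\in(d/4,d/2],\qquad J=\Big\lfloor\frac{H-1}{\ell+1}\Big\rfloor\ge\frac H{2\log_2d}.$$

Set $U=J$ if $p\le1$, and $U=1$ otherwise. Define

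$$\tau=\frac UJ,\qquad M=mU(A-1),\qquad \Delta=\min\Big\{1,\Big(\frac{JMd\,\tau^{-p}}{4096K}\Big)^{\frac1{p+2}}\Big\},$$

$$D=\Big\lfloor\frac d2(\tau\Delta)^{-p}\Big\rfloor,\qquad T=2^D,\qquad n=\Big\lfloor\frac D{3\Delta^2}\Big\rfloor .$$

The hypotheses imply $d\ge80$. Hence $D\ge\frac d4(\tau\Delta)^{-p}\ge20$ and $n\ge D/(4\Delta^2)$. Together with $M\le dAH$, these give

$$K\le\frac{JMn}{256},\qquad M\le2^{d/16}\le T^{1/4},\qquad(1+\Delta^2)^n\le e^{D/3}\le\sqrt T .\tag{3}$$

**The MDPs.** Let $\mathcal A=\{0,\dots,A-1\}$. A *cell* is a triple in $[m]\times[U]\times[A-1]$, so there are $M$ cells. Round $j\in[J]$ has a secret $(c_j,t_j)$, consisting of a cell and an index in $[T]$. The round takes $\ell+1$ stages.

1. Starting at a root, the agent descends a binary tree for $\ell$ stages. Action $0$ moves left and every other action moves right. This selects a leaf $i\in[m]$.
2. The last of these transitions leads to a state $(i,y,x)$. Here $y\in[U]$ and $x\in\{\pm1\}^T$ are fresh, independent and uniform.
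3. At $(i,y,x)$, action $0$ leads to the next root. An action $a\ne0$ is a *bet in cell $(i,y,a)$*.
4. With probability $1-\tau$, a bet leads to the next root. Otherwise it causes a *stop*: the agent enters an absorbing state $o\in\{\pm1\}$ whose mean is $\Delta x_{t_j}\mathbf 1\{(i,y,a)=c_j\}$.

The root after round $J$ is an absorbing state $o=0$. The only reward is $(1+o)/2$, paid at stage $H$.

Let $\mathcal F_h$ contain $\mathcal T_hV$ for all secrets and all $[0,1]$-valued $V$. Assumption 3.1 then holds by construction.

**Lemma A.5.** This class has entropy $(d,p)$.

Fix an algorithm, and draw the secrets independently and uniformly. Write $\mathbf P,\mathbf E$ for the resulting law and expectation. We draw the context $(y^{k,j},x^{k,j})$ for every episode $k$ and round $j$, and reveal it only if that round is reached. Let $I_c^{k,j}$ indicate a bet in cell $c$ in that episode and round. Let $Z_j$ be the number of stops in round $j$ over all $K$ episodes.

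**Lemma A.6.** For every $k\in[K]$ and $j\in[J]$,

$$\mathbf E\big[x^{k,j}_{t_j}I^{k,j}_{c_j}\big]\le\frac1U\Big(\frac3{16}+\frac{J\,\mathbf EZ_j}{16K}\Big).$$

*Proof of Theorem 5.4.* An episode has at most one stop, so $\sum_jZ_j\le K$. By Lemma A.6, the expected return in episode $k$ exceeds $1/2$ by

$$\frac{\Delta\tau}2\sum_j\mathbf E\big[x^{k,j}_{t_j}I^{k,j}_{c_j}\big]\le\frac{\Delta\tau}2\cdot\frac J{4U}=\frac\Delta8 .$$

Now consider a policy that knows the secrets. In round $j$ it goes to the leaf of $c_j$. It bets with the action of $c_j$ exactly when $y$ matches $c_j$ and $x_{t_j}=1$. In each round it reaches, it stops with probability $\tau/(2U)=1/(2J)$. Its value therefore exceeds $1/2$ by

$$\frac\Delta2\Big(1-\big(1-\tfrac1{2J}\big)^J\Big)\ge\frac\Delta2(1-e^{-1/2})\ge\frac{3\Delta}{16}.$$

The expected regret, averaged over the secrets, is thus at least $K\Delta/16$. Finally,

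$$JMd\,\tau^{-p}\ge\frac{Ad^2J^{\max\{2,p+1\}}}8 .$$

Using $J\ge H/(2\log_2d)$ and $\max\{2,p+1\}\le p+2$, we obtain $K\Delta\ge R^*/(2^9\log_2d)$. ∎

## B Proof of Lemmas in Appendix A

*Proof of Lemma A.1.* Fix $h$ and $\eta$, and put $\rho=\eta/16$.

**Part (a).** Given the past and $z_h^i$, the residual $\xi^{Q^*}_{i,h}$ has mean zero. For each $g$, the product $\prod_{i<k}(1+w_g(z_h^i)\xi^{Q^*}_{i,h})$ is therefore a nonnegative martingale starting at one. By Lemma C.1, its logarithm ever exceeds $\beta_\eta$ with probability at most $e^{-\beta_\eta}$.

**Part (b).** For $g\in\mathcal C_{h,\eta}^4$ and $g'\in\mathcal C_{h+1,\eta}$, define the following functions of a trajectory:

$$\zeta=g_3(z_h)-r_h(z_h)-\max_ag'(s_{h+1},a)-2\rho,\qquad Y=w_g(z_h)\,\zeta .$$

Let $Y_i$ be the value of $Y$ in episode $i$. Since $|Y|\le4/72<1/2$, we have $(1+Y)^{-1}\le1-Y+2Y^2$. Consequently,

$$\prod_{i<k}\frac{\exp\big(\mathbb E^{\pi^i}[Y-2Y^2]\big)}{1+Y_i}$$

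is a nonnegative supermartingale. By Lemma C.1, except with probability $e^{-\beta_\eta}$, for all $k$,

$$\sum_{i<k}\mathbb E^{\pi^i}[Y-2Y^2]\le\sum_{i<k}\log(1+Y_i)+\beta_\eta .\tag{4}$$

For each $(h,\eta)$, the two parts involve at most $2N(\rho)^5$ events. The total failure probability is at most $2H|\Lambda|e^{-2\iota}\le\delta$. Assume that no failure occurs.

Take $f\in\mathcal G_k$. Abbreviate $V=V^f_{h+1}$, $e=e_h^f$, $v=v_h^f$ and $\xi=f_h(z_h)-r_h(z_h)-V(s_{h+1})$. By closedness, we can choose $g_0,g_1,g_2,g_3,g'$ within $\rho$ of $\mathcal T_h0,\ \mathcal T_hV,\ \mathcal T_hV^2,\ f_h,\ f_{h+1}$, respectively. Then

$$\xi-4\rho\le\zeta\le\xi,\qquad|g_3-g_1-e|\le\frac\eta8,\qquad|\sigma_g^2-v|\le2\rho+2\rho(2+2\rho)\le\frac\eta2 .$$

These three relations have the following consequences.

- Since $w_g\ge0$ and $f\in\mathcal G_k$, the right side of (4) is at most $2\beta_\eta$.
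- If $\eta<e\le2\eta$, then $w_g>0$. If $w_g>0$, then $3\eta/4\le e\le9\eta/4$.
- We have $v\le\frac32\bar\sigma_g^2$ and $\bar\sigma_g^2\le v+\eta$.

Condition on a pair $z_h$ with $w_g(z_h)>0$. The variable $\xi-e$ has mean zero and variance $v$, while $\zeta-(\xi-e)\in[\eta/2,9\eta/4]$. Since $\eta\le1/2$,

$$\mathbb E[\zeta|z_h]\ge\frac\eta2,\qquad\mathbb E[\zeta^2|z_h]\le2v+\frac{81}8\eta^2\le2v+6\eta\le9\bar\sigma_g^2 .$$

It follows that

$$\mathbb E[Y-2Y^2|z_h]\ge\frac{w_g\eta}2-18w_g^2\bar\sigma_g^2=\frac{\eta^2}{288\,\bar\sigma_g^2}\ge\frac{\eta^2}{288(v+\eta)} .$$

Where $w_g=0$, the left side vanishes. Substituting into (4) proves (b). ∎

*Proof of Lemma A.2.* Let $\nu_j=\mathbb P_h(\cdot|z_j)$, and take densities with respect to $\sum_j\nu_j$. Partition $\mathcal S_{h+1}$ into sets $S_1,\dots,S_m$ so that $\nu_j$ has the largest density on $S_j$. Define the $m\times m$ matrix

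$$G_{ij}=\nu_i(S_j).$$

The mass of $\bigvee_j\nu_j$ equals $\operatorname{tr}G$. Since $G$ is stochastic, its eigenvalues $\lambda_i$ have modulus at most one. Let $n(u)$ count those of modulus greater than $u$, with algebraic multiplicity. Then

$$\operatorname{tr}G\le\sum_i|\lambda_i|=\int_0^1n(u)\,du .$$

Clearly $n(u)\le m$. It remains to prove $2^{n(u)}\le N(u/8)$, and we may assume $n(u)\ge1$.

For $y\in[-1,1]^m$, define the auxiliary reward $V_y=\sum_j\frac{1+y_j}2\mathbf 1_{S_j}$. It takes values in $[0,1]$, so $\mathcal T_hV_y\in\mathcal F_h$. Moreover,

$$\mathcal T_hV_y(z_i)=r_h(z_i)+\tfrac12+\tfrac12(Gy)_i .$$

If $\mathcal T_hV_y$ and $\mathcal T_hV_{y'}$ lie in the same ball of radius $u/8$, then $\|Gy-Gy'\|_\infty\le u/2$.

The eigenvalues counted by $n(u)$ are closed under conjugation. They therefore correspond to a real $G$-invariant subspace $W$ of dimension $n(u)$, with $|\det(G|_W)|\ge u^{n(u)}$.

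Let $C=W\cap[-1,1]^m$, which has finite positive volume in $W$. Group the points $y\in C$ according to a covering ball that contains $\mathcal T_hV_y$. Within a group, all differences $Gy-Gy'$ lie in $(u/2)C$. Hence $GC$ is covered by at most $N(u/8)$ translates of $(u/2)C$. Comparing volumes in $W$ gives

$$u^{n(u)}\le N(u/8)\,(u/2)^{n(u)},$$

as required. ∎

*Proof of Lemma A.3.* We may assume $\kappa(\gamma)<\infty$. Take $\mu_h$ from Theorem 5.1, and let $\bar\mu$ be its product with the counting measure on $\mathcal A$. The mass of $\bar\mu$ is at most $A\kappa(\gamma)$.

Let $\nu_k$ be the law of $s_h$ under $\pi^k$. The minimum $\nu_k\wedge\mu_h$ has density at most one with respect to $\mu_h$. The remainder $(\nu_k-\mu_h)_+$ has mass at most $\gamma$. Let $q_k(s,a)\in[0,1]$ be that density multiplied by $\mathbf 1\{a=\pi_h^k(s)\}$. For every set $B$,

$$\int_Bq_k\,d\bar\mu\le\Pr\nolimits^{\pi^k}(z_h\in B)\le\int_Bq_k\,d\bar\mu+\gamma .$$

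Put $\tilde q_k=\sum_{i\le k}q_i$, with the convention $0/0=0$. The hypothesis gives $\int_{B_k}\tilde q_k\,d\bar\mu\le b+1\le2b$. Pointwise,

$$\sum_k\frac{q_k^2}{\tilde q_k}\le\sum_k\frac{q_k}{\max\{1,\tilde q_k\}}\le\int_0^K\frac{dt}{\max\{1,t\}}=1+\log K\le\iota .$$

By the Cauchy–Schwarz and AM–GM inequalities,

$$\sum_k\int_{B_k}q_k\,d\bar\mu\le\sqrt{\iota A\kappa(\gamma)\cdot2bK}\le\gamma K+\frac{\iota A\kappa(\gamma)b}\gamma .$$

The remainders contribute at most $\gamma K$ more. ∎

*Proof of Lemma A.4.* Write $V_h=V_h^f$. Since $V_{H+1}=0$, shifting the index gives

$$\sum_h\mathbb E^\pi v_h^f\le\sum_h\mathbb E^\pi\big[V_h(s_h)^2-(\mathbb P_hV_{h+1}(z_h))^2\big].$$

For $a,b\in[0,1]$ we have $a^2-b^2\le2(a-b)_+$. Under the greedy policy,

$$V_h(s_h)-\mathbb P_hV_{h+1}(z_h)=r_h(z_h)+e_h^f(z_h).$$

The rewards are nonnegative and sum to at most one, which proves the lemma. ∎

*Proof of Lemma A.5.* A grid of at most $2/\rho$ points approximates $[0,1]$ to within $\rho/2$.

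At a stage without betting, the transitions do not depend on the secrets, and there are at most $m+2\le d$ distinct next-state distributions. Rounding the mean of $V$ under each of them gives a cover of size at most $(2/\rho)^d$.

At a betting stage, $\mathcal T_hV$ is pointwise a convex combination of three values of $V$: those at the next root and at the states $\pm1$. Making all outcomes fair changes it by at most $\tau\Delta/2$. If $\rho\ge\tau\Delta$, we round the three values and use fair outcomes. This gives a cover of size at most $(2/\rho)^3$.

If $\rho<\tau\Delta$, we also list the $MT$ possible secrets of the round. By (3) and the definition of $D$, the base-two logarithm of the cover size is at most

$$3\log_2\frac2\rho+\frac d{16}+\frac d2\rho^{-p}\le d\rho^{-p}\log_2\frac2\rho .$$

This proves the lemma. ∎

*Proof of Lemma A.6.* We use a truncated second-moment argument. Fix $j$ and drop it from superscripts. Let $\mathbf Q$ be the law obtained from $\mathbf P$ by making every outcome in round $j$ fair. Under $\mathbf Q$, the secret $(c_j,t_j)$ is independent of everything else.

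**Likelihood ratios.** Let $N_c^k$ count the stops in cell $c$ of round $j$ during the first $k$ episodes. Define

$$L^k_{c,t}=\prod(1+\Delta x_to),$$

where the product runs over the first $\min\{n,N_c^k\}$ of these stops, each with its own context $x$ and outcome $o$. Given the secret $(c,t)$, this is the likelihood ratio of the history under $\mathbf P$ relative to $\mathbf Q$, up to and including the $n$-th stop in $c$. Put

$$\bar L_c^k=\frac1T\sum_tL^k_{c,t},\qquad S_c^k=\frac1T\sum_tL^{k-1}_{c,t}\,x_t^k .$$

The process $(L^k_{c,t})^2(1+\Delta^2)^{-\min\{n,N_c^k\}}$ is a $\mathbf Q$-martingale. By (3), $\mathbf E_{\mathbf Q}(L^k_{c,t})^2\le\sqrt T$. The coordinates of $x^k$ are independent signs, independent of earlier episodes. Therefore

$$\mathbf E_{\mathbf Q}(S_c^k)^2\le T^{-1/2}.$$

A bet in $c$ requires $y^k$ to match $c$. This event has probability $1/U$ and is independent of $S_c^k$. Thus

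$$\mathbf E_{\mathbf Q}\big[I_c^k(S_c^k)^2\big]\le\frac{T^{-1/2}}U,\qquad\mathbf E_{\mathbf Q}\big[I_c^k|S_c^k|\big]\le\frac{T^{-1/4}}U\le\frac1{16U}.\tag{5}$$

**The secret cell rarely receives $n$ stops.** The process $\bar L_c^k$ is a $\mathbf Q$-martingale starting at one. Its increment is $\Delta S_c^ko$ if episode $k$ contains one of the first $n$ stops in $c$, and is zero otherwise. By (5) and (3),

$$\mathbf E_{\mathbf Q}(\bar L_c^K-1)^2\le\frac{K\Delta^2\tau}{U\sqrt T}\le\frac{Mn\Delta^2}{256\sqrt T}\le\frac{D\,2^{-D/4}}{768}\le\frac1{256}.$$

In particular, $\mathbf E_{\mathbf Q}|\bar L_c^K-1|\le1/16$.

Let $\mathcal E_c$ be the event that cell $c$ receives an $n$-th stop, and that this stop is among the first $16K/J$ stops of round $j$. At most $16K/(Jn)\le M/16$ of these events can occur together. The event $\mathcal E_c$ is determined by the history up to that stop, at which time the likelihood ratio equals $L^K_{c,t}$. Hence

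$$\mathbf P(\mathcal E_{c_j})=\frac1M\sum_c\mathbf E_{\mathbf Q}\big[\bar L_c^K\mathbf 1_{\mathcal E_c}\big]\le\frac1M\sum_c\mathbf Q(\mathcal E_c)+\frac1{16}\le\frac18 .$$

If $N^K_{c_j}\ge n$, then either $\mathcal E_{c_j}$ occurs or $Z_j>16K/J$. Markov's inequality gives

$$\mathbf P(N^K_{c_j}\ge n)\le\frac18+\frac{J\,\mathbf EZ_j}{16K}.\tag{6}$$

**The gain in episode $k$.** On the event $N^{k-1}_{c_j}<n$, the likelihood ratio up to the betting decision is $L^{k-1}_{c_j,t_j}$. By (5),

$$\mathbf E\big[x^k_{t_j}I^k_{c_j}\mathbf 1\{N^{k-1}_{c_j}<n\}\big]=\frac1M\sum_c\mathbf E_{\mathbf Q}\big[S_c^kI_c^k\mathbf 1\{N_c^{k-1}<n\}\big]\le\frac1{16U}.$$

On the complementary event, bound $x^k_{t_j}I^k_{c_j}$ by the indicator that $y^k$ matches $c_j$. Since $y^k$ is independent of the secrets and of earlier episodes, this part contributes at most $\mathbf P(N^K_{c_j}\ge n)/U$. Adding the two parts and applying (6) proves the lemma. ∎

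## C Auxiliary Lemmas

**Lemma C.1** (Ville's inequality). If $(X_k)_{k\ge0}$ is a nonnegative supermartingale with $X_0=1$, then $\Pr(\sup_kX_k\ge a)\le1/a$ for every $a>0$.
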